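# Minibatch Optimal Transport with arbitrary kernels; worst-case limits of bias reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport replaces a large transport problem by the average of a kernel over small subsets of the data. The average is biased, which has motivated unbalanced, partial and debiased kernels. We determine how much any choice of kernel can achieve in the worst case. Consider the squared Euclidean cost on the unit ball of dimension $d\ge4$, without entropic regularization, and with Kullback–Leibler penalties or exact marginals. We prove that the smallest worst-case bias among all kernels of batch size $m$, however large their values, is $m^{-2/d+o(1)}$. The usual kernel therefore has the optimal exponent. The lower bound holds for $d\ge3$. It comes from two random data sets of $n$ points whose minibatches of size up to $n^{1-o(1)}$ have exactly the same law, although full transport ranks two fixed targets in opposite orders, by a margin $n^{-2/d-o(1)}$.

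## 1. Introduction

Many learning problems fit a model by minimizing a discrepancy between two distributions. Optimal transport (OT) provides discrepancies which respect the geometry of the data, but solving it on a whole data set is often too expensive. A common substitute solves small problems between minibatches and averages their values. This average has unbiased stochastic gradients and dimension-free deviation bounds (Fatras et al., 2020; 2021a). These guarantees concern the minibatch loss itself, which differs from the transport cost that it replaces.

**Minibatch kernels.** The function evaluated on each pair of batches is called the kernel. Fatras et al. (2021a) observed that exact marginal constraints amplify sampling artifacts, and proposed unbalanced OT (UOT) as a kernel. They also present the resulting loss as a scalable approximation of full UOT. Other proposals use partial transport (Nguyen et al., 2022) or subtract self-comparison terms (Fatras et al., 2021b). One could also extrapolate in the batch size, or learn the kernel. Such changes can have a large effect: for total variation, a suitable kernel of size $m$ has the worst-case bias bound of the usual kernel of size $m^2$ (Section 3). We ask whether a polynomial gain of this kind is possible for transport.

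**Contributions and outline of the paper.** We show that it is not, for unregularized quadratic transport with Kullback–Leibler penalties or exact marginals in dimension $d\ge4$. Section 2 reviews UOT and earlier lower bounds. Section 3 defines the class of losses and explains why statistical lower bounds do not settle the question. Section 4 states our results: a pair of data distributions with identical minibatches, its consequence for model selection, and the optimal bias exponent. Complete proofs are in the supplementary material.

**Notations.** Data sets are $n$-tuples $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ in the unit ball of $\mathbb R^d$. They carry uniform weights, and repeated points are allowed. We write $X(I)$ for the subtuple indexed by $I$, $t_+=\max(t,0)$, and $\oplus$ for addition modulo 2.

## 2. Related work and background

**Unbalanced Optimal Transport.** Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$, and let $\tau>0$. For probability measures $\alpha=\sum_i a_i\delta_{x_i}$ and $\beta=\sum_j b_j\delta_{y_j}$ with positive weights, the UOT cost (Liero et al., 2018) is

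$$
\mathrm{OT}^{\tau,\varepsilon}_\phi(\alpha,\beta)=\min_{\Pi\ge0}\ \sum_{i,j}\Pi_{ij}|x_i-y_j|^2+\tau\sum_i a_i\phi\Big(\frac{(\Pi\mathbf 1)_i}{a_i}\Big)+\tau\sum_j b_j\phi\Big(\frac{(\Pi^\top\mathbf 1)_j}{b_j}\Big)+\varepsilon\,\mathrm{KL}(\Pi\,|\,a\otimes b).
$$

We call $\phi$ *admissible* in either of two cases:

- It is *smooth*: $\phi$ is $C^2$ near 1 and $\phi''(1)>0$. An example is the KL penalty $t\log t-t+1$.
- It is *sharp*: $\phi(t)\ge c|t-1|$ for some $c>0$. Examples are total variation and the exact marginal constraint of balanced OT.

**Lower bounds for Optimal Transport.** For $d\ge5$, the empirical quadratic OT cost has worst-case error of order $m^{-2/d}$ (Chizat et al., 2020; Manole & Niles-Weed, 2024). No estimator based on $m$ samples improves on this by more than logarithmic factors (Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024). These results concern the error from a single batch. They do not bound the bias of an arbitrary kernel, whose fluctuations are averaged over many batches. Bellemare et al. (2017) exhibit the bias of the usual sample Wasserstein loss. Boïté et al. (2026) and Jeon (2026) give rates for the usual averaged minibatch plan.

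Behnezhad et al. (2023; 2024) and Azarmehr et al. (2025) prove strong query lower bounds for matchings and for transport in general metrics. Their bounds hold at constant accuracy, and apply to classical algorithms which read part of the input. A complete minibatch average reads all of it.

**Polynomial approximation.** An expected minibatch loss is a polynomial in the weights of the input measures, so our question is one of approximate degree. The closest result that we know is due to Bun et al. (2018). They show that approximating the total variation to the uniform law on $N$ points, at a small constant accuracy, requires degree $\tilde\Omega(\sqrt N)$. This is tight for that problem. We need a nearly linear degree bound, realized in a fixed Euclidean dimension.

We borrow several ideas:

- Distributions with equal low-order marginals are the dual objects for approximate degree (Bogdanov et al., 2016).
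- Moment matching on a geometric progression appears in Raskhodnikova et al. (2009).
- Hiding relevant matching edges among decoys is inspired by Behnezhad et al. (2023; 2024).
- Generating locally independent bits by sparse parities follows Mossel et al. (2006).
- Iterating a degree amplification is inspired by Bun & Thaler (2017).
- Simulating circuits by flows goes back to Goldschlager et al. (1982).

## 3. Minibatch losses and bias reduction

We use a wide notion of minibatch loss.

**Definition 1 (Loss of order $m$).** A function of two data sets has order $m$ if

$$
\mathcal L(X,Y)=\sum_{I\subset\{1,\dots,n\},\ |I|\le m}h_I\big(X(I),Y\big)
$$

for some real functions $h_I$.

Each term may inspect the whole target, and no sign, size or regularity condition is imposed. The complete estimator $\bar h^m$ of Fatras et al. (2021a) has order $m$ for every kernel $h$. So does the expectation of its subsampled version, under any sampling design chosen independently of $X$. Linear extrapolations from smaller batch sizes have order $m$, and losses with self-comparison terms have order $2m$. At the population level we write

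$$
E_h(\alpha,\beta)=\mathbb E\,h(X,Y),\qquad (X,Y)\sim\alpha^{\otimes m}\otimes\beta^{\otimes m}.
$$

**An example where the kernel matters.** Fix a law $b$ on $N$ sites and consider $\sum_i|a_i-b_i|$. For uniform $b$, the plug-in kernel has worst-case bias of order $\min(1,\sqrt{N/m})$. By Timan's theorem (Timan, 1963), every 1-Lipschitz function on $[0,1]$ has a polynomial approximation of degree $m$ with error at most $C(\sqrt t/m+1/m^2)$ at $t$. Every polynomial of degree $m$ in $a$ is the expectation of a kernel of size $m$. Summing over the sites gives a kernel with bias

$$
O\big(\sqrt N/m+N/m^2\big).
$$

Batches of size about $\sqrt N$ therefore suffice, where the plug-in kernel needs size $N$.

Statistical lower bounds for transport place a total variation problem on $N$ sites at spacing $N^{-1/d}$. Against arbitrary kernels, this route requires $N\gtrsim m^2$ and leads to the exponent $4/d$. The difficulty is that a kernel with very large values can exploit a tiny difference between two batch laws. We will make the batch laws exactly equal.

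## 4. Limits of Unbalanced Minibatch Optimal Transport

### 4.1. Data sets with identical minibatches

**Theorem 1 (Same minibatches, opposite rankings).** Let $d\ge3$, $\tau>0$, $\eta\in(0,1)$, and let $\phi$ be admissible. For every sufficiently large $n$, there are two fixed data sets $Y_0,Y_1$ and two random data sets $X_0,X_1$, each taking finitely many values, with the following properties.

1. For every index set $I$ with $|I|\le n^{1-\eta}$, the batches $X_0(I)$ and $X_1(I)$ have the same law.
2. For $b\in\{0,1\}$, every realization of $X_b$, and every $0\le\varepsilon\le n^{-2/d-\eta}$,
$$
\mathrm{OT}^{\tau,\varepsilon}_\phi(X_b,Y_b)\le \mathrm{OT}^{\tau,\varepsilon}_\phi(X_b,Y_{1-b})-2n^{-2/d-\eta}.
$$

Since the second property holds for every realization, it constrains the minimizers of a minibatch loss as well as its values.

**Corollary 1 (Approximation and model selection).** In the setting of Theorem 1, let $\mathcal L$ have order $m\le n^{1-\eta}$. Then

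$$
\sup_{X,Y}\big|\mathcal L(X,Y)-\mathrm{OT}^{\tau,\varepsilon}_\phi(X,Y)\big|\ge n^{-2/d-\eta}.
$$

Moreover, there are $X$ and $b$ such that full transport prefers $Y_b$ to $Y_{1-b}$ by at least $2n^{-2/d-\eta}$, while $\mathcal L(X,Y_b)\ge\mathcal L(X,Y_{1-b})$.

Theorem 1 also gives a query lower bound. The acceptance probability of a quantum algorithm making $T$ queries to the points of $X$ has order $2T$ (Beals et al., 2001). Identifying the better target with probability greater than $1/2$ on each of these instances thus needs $T>n^{1-\eta}/2$.

### 4.2. Optimal bias

Define the best worst-case bias at batch size $m$ by

$$
\mathfrak b_m=\inf_h\ \sup_{\alpha,\beta}\big|E_h(\alpha,\beta)-\mathrm{OT}^{\tau,0}_\phi(\alpha,\beta)\big|.
$$

The infimum is over all real functions of $m$ source and $m$ target points. The supremum is over finitely supported probability measures on the unit ball.

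**Theorem 2 (Optimal exponent).** Fix $\tau>0$. For $d\ge3$ and admissible $\phi$, we have $\mathfrak b_m\ge m^{-2/d-o(1)}$. For $d\ge4$, with the KL penalty or with exact marginals,

$$
\mathfrak b_m=m^{-2/d+o(1)},
$$

and the kernel $h=\mathrm{OT}^{\tau,0}_\phi$ attains this exponent.

Thus, for $d\ge4$, the unregularized KL kernel of Fatras et al. (2021a) is an optimal minibatch approximation of UOT, up to a factor $m^{o(1)}$. Giving up their deviation bound by allowing kernels with large values does not improve the exponent.

### 4.3. The construction

We encode a secret bit as a random word of $S$ bits, each represented by the position of one unit of mass. A short sequence of maximum flow computations turns the word into $R$ copies of the secret, while any $L$ bits of the word reveal nothing. Flows cannot duplicate mass, so the difficulty is to have both $R$ and $L$ close to $S$. Proposition 1 achieves $R,L\ge S^{1-\kappa}$ for any $\kappa>0$.

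The main gadget masks each edge of a graph of large girth by random bits at its two endpoints. Unmasking the edges separately would require many copies of each endpoint bit. When few edges are marked, a maximum matching extracts the required information from a single copy.

We then compose the code with itself and draw its decoder in a self-similar family of cubes. The $n$ points live at resolution about $n^{-1/d}$, which produces the margin in Theorem 1.

## 5. Conclusion

For unregularized quadratic transport with KL penalties or exact marginals in dimension at least four, changing the minibatch kernel cannot improve the worst-case bias exponent. Our instances are highly structured, and the threshold on $n$ is very large. The results do not contradict the practical benefits of unbalanced minibatches, and they do not cover a fixed entropic regularization or methods which carry information across many batches. The factor $m^{o(1)}$ and the optimal exponent for $d\le3$ remain undetermined here.

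---

# Supplementary material

**Outline.**

- Section A defines flow circuits and codes.
- Section B constructs a code whose privacy and fan-out are nearly linear in its length.
- Section C realizes this code as a transport problem and proves the main results.

## A. Flow circuit formalism and basic properties

### A.1. Circuits and codes

**Definition 2 (Circuit).** A circuit of depth $D$ has finitely many nodes, each a source or a sink with a nonnegative integer initial mass $a_v$, and sets $E_1,\dots,E_D$ of source–sink edges. For a nonnegative real flow $x$ on edges, let $|x|$ be its total and $\partial x(v)$ its total on the edges at $v$.

A *run* processes the stages $r=1,\dots,D$ in order. At stage $r$, it picks any flow on $E_r$ maximizing $|x|$ subject to $\partial x$ not exceeding the current masses. It then subtracts $\partial x$ from these masses.

A pair of sources *carries* the bit $b$ if its masses are $(1-b,b)$.

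**Definition 3 (Code).** A code of length $S$, fan-out $R$ and depth $D$ assigns a random word $w\in\{0,1\}^S$ to each message $z\in\{0,1\}^a$. It comes with a circuit of depth $D$, its decoder. The decoder has $S$ input pairs which initially carry $w$, and all its other initial masses are fixed. For every realization of $w$ and every run, each message bit is finally carried by $R$ designated output pairs.

A one-bit code is *$L$-private* if the joint law of any $L$ or fewer positions does not depend on the message.

Circuits can run in parallel. They can also run in series, by identifying outputs of the first with inputs of the second. We use two gates of depth one.

- **Sum.** Join nodes of the same type, with masses $a_1,\dots,a_k$, to a new node of the opposite type and mass $\theta$. The new node is left with $(\theta-\sum_i a_i)_+$.
- **Split.** Join a node of mass $Rb$, where $b\in\{0,1\}$, to $R$ new unit nodes of the opposite type. Each is left with $1-b$.

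For $k$ sources with Boolean masses, two successive sum gates with parameters $(k,1)$ compute their AND on a new source. The parameters $(1,1)$ compute their OR, and $(k,k)$ their sum.

### A.2. Basic properties

**Lemma 1 (A linear program performs a run).** Give the edges of $E_r$ the weight $\omega_e=2^{D+1-r}$, and fix a node $o$. The maximum

$$
V(o)=\max\Big\{\sum_e\omega_ex_e+a_o-\partial x(o):\ x\ge0,\ \partial x\le a\Big\}
$$

is attained by a run. For an optimal $x$, there are prices $p_v\in[0,2^D]$ such that

- $p_u+p_v\ge\omega_e$ on each edge $e=uv$, with equality if $x_e>0$;
- $p_v\ge\mathbf 1_{v=o}$, with equality if $\partial x(v)<a_v$.

*Proof.* Removing mass $s$ from the nodes after stage $r$ lowers the best remaining reward by at most $2^{D-r}s$. Indeed, one can cancel at most $s$ units of later flow or of final mass at $o$.

Suppose that the flow at stage $r$ is not maximum. Augmenting paths extend it to a maximum flow without decreasing its use of any node. If its value increases by $s$, this uses $2s$ additional units of mass and gains $2^{D+1-r}s$. The total reward does not decrease. Applying this for $r=1,\dots,D$ gives an optimal run.

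The prices are an optimal dual solution, and the equalities are complementary slackness. Truncating the prices at $2^D$ preserves dual feasibility and optimality. ∎

## B. Construction of private codes

### B.1. Hiding a bit in a matching

**Lemma 2 (Matching moments).** For every integer $\ell\ge1$ there are laws $\mu_0,\mu_1$ on $\{0,\dots,2^\ell\}$ with rational probabilities, equal moments up to order $\ell$, and mean at most 48, such that $\mu_0(0)\ge1/48$ and $\mu_1(0)=0$.

*Proof.* For polynomials of degree at most $\ell$, Lagrange interpolation gives

$$
P(0)=\sum_{i=0}^\ell c_iP(2^i),\qquad c_i=\prod_{j\ne i}\frac{2^j}{2^j-2^i}.
$$

Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we have $|c_i|\le16\cdot2^{-i(i+1)/2}$. Hence $\sum_i2^i|c_i|\le48$. Also $\sum_ic_i=1$, so $Z=\sum_i(c_i)_+$ lies in $[1,48]$. Take

$$
\mu_1=\frac1Z\sum_i(c_i)_+\delta_{2^i},\qquad \mu_0=\frac1Z\Big(\delta_0+\sum_i(-c_i)_+\delta_{2^i}\Big).\qquad∎
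$$

The next code has two kinds of positions, called *labels* and *signs*.

**Lemma 3 (Basic code).** Let $C_0=2^{21}$. For each integer $\ell\ge1$ there is an integer $C_\ell$ with the following property. For every $k\ge1$, there is a one-bit code of depth 4 and some fan-out $R\ge1$, with at most $C_0R$ labels and $C_\ell R$ signs. The joint law of any $\ell$ labels and any $k$ signs does not depend on the message.

*Proof.* **A random block.** Take a finite simple bipartite graph with sides $U,U'$, girth greater than $k$, degree $\Delta=2^{\ell+13}$ on $U$, and degree $2^\ell$ on $U'$. Biregular graphs with prescribed degrees at least 2 and arbitrarily large girth exist (Füredi et al., 1995). Note that $|U'|=2^{13}|U|$.

Given the message $b$, each $u\in U$ independently draws $j_u\sim\mu_b$ and marks a uniform subset of $j_u$ of its edges. Draw independent uniform labels $\xi_v\in\{0,1\}$ at all vertices, and define the signs

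$$
\sigma_{uv}=\xi_u\oplus\xi_v\oplus\mathbf 1\{uv\text{ is marked}\}.
$$

Let $P_b$ be the law of the block $(\xi,\sigma)$. The block determines the marked edges. Let $\nu$ be their maximum matching size.

Under $P_0$ we have $\mathbb E\nu\le(1-1/48)|U|$. Under $P_1$, let each $u$ select its first marked edge in a fixed order. The other endpoint has another marked edge with probability at most $48\cdot2^\ell/\Delta<1/96$. Therefore

$$
\mathbb E_{P_1}\nu-\mathbb E_{P_0}\nu\ge|U|/96. \tag{1}
$$

Consider a character $(-1)^{\sum_{v\in A}\xi_v+\sum_{e\in F}\sigma_e}$ with $|A|\le\ell$ and $|F|\le k$. Its mean vanishes under both laws unless $A$ is the set of odd-degree vertices of $F$. In that case $F$ is a forest with at most $\ell$ leaves, so all its degrees are at most $\ell$.

The probability that $i\le\ell$ specified edges at $u$ are marked is $\mathbb E\binom{j_u}{i}/\binom\Delta i$, which does not depend on $b$. The marks at different vertices of $U$ are independent. Thus the character has the same mean under $P_0$ and $P_1$.

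**Making the count deterministic.** Let $K$ be a common denominator of the probabilities of $P_0$ and $P_1$. List $K$ blocks with empirical law exactly $P_b$, and permute them uniformly. Their total matching size is the deterministic integer $T_b=K\mathbb E_{P_b}\nu$. Put $R=T_1-T_0$. By (1), $R\ge K|U|/96$.

This operation preserves privacy. A character involving at most $\ell$ labels and $k$ signs is a product of characters $\chi_i$ on distinct blocks. Its mean is a normalized sum over distinct entries of the list. Inclusion–exclusion on coincidences expresses this sum as a fixed polynomial in the numbers $K\mathbb E_{P_b}\prod_{i\in G}\chi_i$, where $G$ ranges over sets of these characters. Each product is a one-block character with at most $\ell$ labels and $k$ signs, so these numbers do not depend on $b$. Equality of all such character means gives equality of the corresponding marginals.

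**Decoding.** Include four copies of every sign in the word. For each block and $s,t\in\{0,1\}$, prepare the following nodes:

- a source $(u,s)$ of mass $\mathbf 1\{\xi_u=s\}$ for each $u\in U$;
- a sink $(v,t)$ of mass $\mathbf 1\{\xi_v=t\}$ for each $v\in U'$;
- a sink $q$ and a source $q'$, both of mass $\mathbf 1\{\sigma_{uv}=1\oplus s\oplus t\}$, for each triple $(uv,s,t)$.

The sources are input nodes. The sinks are obtained at stage 1 by applying a sum gate with $\theta=1$ to the complementary input nodes. This uses one copy of each label and four of each sign.

Stage 2 consists of the paths

$$
(u,s)\ -\ q\ -\ q'\ -\ (v,t).
$$

All four nodes have unit mass exactly when $uv$ is marked and $(s,t)=(\xi_u,\xi_v)$. Let $N$ be the number of pairs $(q,q')$ of unit mass. By bipartite integrality, the maximum flow value is a maximum matching size. Each such pair contributes one edge, or two if both outer edges of its path are used. The paths contributing two correspond to a matching of marked edges. The maximum is therefore $N+T_b$.

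After any maximum flow, the sources of this stage retain total mass $K|U|-T_b$. At stage 3, join them all to a sink of mass $K|U|-T_0$. This sink is left with $Rb$. A split at stage 4 produces $R$ sources of mass $1-b$.

An independent copy of the whole construction, applied to $1-b$, supplies the other member of each output pair. There are $2K(2^{13}+1)|U|\le C_0R$ labels and $8K\Delta|U|\le768\Delta R$ signs. Take $C_\ell=768\Delta$. ∎

### B.2. Amplification

**Lemma 4 (Privacy grows faster than overhead).** For every $\kappa>0$ there are positive integers $A,R,D,L$ and an $L$-private one-bit code of fan-out $R$, depth $D$ and length at most $AR$, with

$$
2^{12}A\,2^D\le L^\kappa.
$$

*Proof.* Fix $\ell$ with $16C_0\le\ell^{\kappa/2}$. For an integer $t$, let $\mathcal B_1$ be the code of Lemma 3 with $k=\ell^t$. Denote its fan-out by $R_1$.

Construct $\mathcal B_{j+1}$ from a word of $\mathcal B_j$ by encoding each label independently with $\mathcal B_1$ and repeating each sign $R_1$ times. Repeated signs count as signs. To decode, first recover $R_1$ copies of each old label, then run $R_1$ copies of the decoder of $\mathcal B_j$.

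By induction, $\mathcal B_j$ has fan-out $R_1^j$, depth $4j$, at most $(C_0R_1)^j$ labels, and at most $C_\ell R_1^j\sum_{i<j}C_0^i$ signs.

We claim that any $\ell^j$ labels and $k$ signs of $\mathcal B_j$ have a law independent of the message. Suppose that we read $\ell^{j+1}$ labels and $k$ signs of $\mathcal B_{j+1}$. At most $\ell^j$ copies of $\mathcal B_1$ have more than $\ell$ labels read. What is read in the other copies can be simulated without their messages. The observation is thus a fixed randomized function of at most $\ell^j$ labels and $k$ signs of $\mathcal B_j$. This proves the claim by induction.

Take $\mathcal B_t$, with $L=\ell^t$, $A=(1+C_\ell)C_0^t$ and $D=4t$. Since $C_\ell$ does not depend on $k$, the required inequality holds for large $t$. ∎

The fan-out in Lemma 4 may be far larger than $L$. We correct this by sharing each protected bit among many message bits.

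**Lemma 5 (Long messages).** Take a code from Lemma 4, and put $Q=192A$ and $\gamma=1/(1100R^2)$. For every positive multiple $a$ of $R$, there is a code for $a$-bit messages with length $Qa$, fan-out 1 and depth $D+4$, with the following property. For any fixed set of $k\le\gamma a$ positions, their law depends on the message only through a fixed set of at most $k/L$ coordinates.

*Proof.* We first find five partitions of $\{1,\dots,a\}$ into cells of size $R$ such that every set $I$ of size at most $\gamma a$ meets at least $3|I|$ cells in total.

Draw the partitions independently and uniformly. For $|I|=j$, reveal its $5j$ cell assignments successively. Each hits an already visited cell with conditional probability at most $2jR/a$. Failure requires at least $2j$ such hits. The probability that some set fails is at most

$$
\sum_{1\le j\le\gamma a}\binom aj2^{5j}\Big(\frac{2jR}a\Big)^{2j}
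\le\sum_{1\le j\le\gamma a}\Big(\frac{128eR^2j}{a}\Big)^j
\le\sum_{j\ge1}3^{-j}<1.
$$

Fix successful partitions. Counting the $5|I|$ incidences shows that, for $|I|\le\gamma a$, at least $|I|$ cells contain exactly one element of $I$.

Give each of the $5a/R$ cells an independent uniform key bit. Let $c_i$ be the sum modulo 2 of $z_i$ and the five keys of the cells containing $i$. Encode each key independently with the given code. The word consists of 32 copies of every $c_i$ and of every encoded key. Its length is at most $(32+160A)a$, and we pad it with zeros to $Qa$.

Decoding the keys gives 32 copies of each key for each element of its cell. Each $z_i$ is a parity of six available bits. Compute the 64 possible conjunctions of their values, then take the OR of the even ones and the OR of the odd ones. This uses 32 copies of each bit and four stages.

Now fix $k$ positions. Let $O$ be the set of keys for which more than $L$ positions of the encoding are read, so that $|O|\le k/L$. Let $I$ index the bits $c_i$ which are read. The observation can be simulated from $(c_i)_{i\in I}$ and the keys in $O$.

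If a cell outside $O$ contains exactly one element $i$ of $I$, its key makes $c_i$ uniform and independent of all the other retained variables. Delete $i$ from $I$, and repeat while possible. At the end, every cell containing exactly one element of $I$ belongs to $O$. Hence $|I|\le|O|\le k/L$, and the law depends only on $(z_i)_{i\in I}$. ∎

**Proposition 1 (Nearly linear privacy and fan-out).** For every $\kappa\in(0,1)$ there are $L$-private one-bit codes of arbitrarily large length $S$, with fan-out $R$ and depth $D$, such that

$$
L\ge S^{1-\kappa},\qquad S^{1-\kappa}\le R\le S/2,\qquad 2^{D+2}\le S^\kappa.
$$

*Proof.* Apply Lemma 4 with $\kappa/3$, and call its parameters $A_0,R_0,D_0,L_0$. Then $Q=192A_0$ satisfies $Q2^{D_0+4}\le L_0^{\kappa/3}$.

Repeat the message bit $a_0=1100R_0^3L_0^t$ times, and apply Lemma 5 successively $t$ times. Since $\gamma a_0\ge L_0^t$, its privacy conclusion applies at every step to sets of fewer than $L_0^t$ positions. Each step divides the number of relevant positions by at least $L_0$. The final code is therefore $(L_0^t-1)$-private.

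It has fan-out $a_0$, depth $t(D_0+4)$, and length

$$
S=Q^ta_0\le1100R_0^3L_0^{(1+\kappa/3)t}.
$$

All the required inequalities hold for large $t$. ∎

## C. Proofs of the main results

Fix $0<\kappa<\min(\eta/3,1/(10d))$ and a code from Proposition 1. Put $\lambda=2\lceil S^{1/d}\rceil+1\le5S^{1/d}$. Since $d\ge3$, we can take $S$ large enough that

$$
S^{2/d}\le\lambda^2\le S^{2/d+\kappa},\qquad R^{0.1}\lambda^{2.2}\le S/2. \tag{2}
$$

This code is now fixed. Constants may depend on it and on $d,\phi,\tau$, but not on $n$ or on the number $J$ of levels below.

### C.1. A self-similar network

**Composition.** Encode a bit $z$, encode each resulting bit independently, and continue for $J$ levels. We obtain a word $w$ of length $S^J$. It is $L^J$-private, because reading $k$ positions at one level reads more than $L$ positions in at most $k/L$ encodings.

Add two sum gates for each output value, merging the $R$ output pairs of the decoder into one pair with masses $R(1-z,z)$. Call this circuit $\mathcal C$. Arrange copies of $\mathcal C$ in an $S$-ary tree with levels $j=0,\dots,J-1$, the root being at level 0. Multiply the masses at level $j$ by $R^{J-1-j}$, and identify the output pair of each child with the corresponding input pair of its parent.

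Execute the deepest level first. Every run leaves masses $R^J(1-z,z)$ at the root outputs $o_0,o_1$. Put $W=2^{(D+2)J}\le S^{\kappa J}$. By Lemma 1,

$$
V(o_z)-V(o_{1-z})=R^J. \tag{3}
$$

**Balancing.** Add a mirror image of $\mathcal C$, with the same masses and with sources and sinks exchanged. Join each node to its mirror by an edge, called a *rung*. Call this finite graph $H$. Its four output nodes and $4S$ input nodes are its *ports*.

Glue copies of $H$ along the tree to obtain $H_J$. Orient all edges from sources to sinks. Give a node the supply $s_v=a_v$ if it is a source and $s_v=-a_v$ otherwise, where $a_v$ is its initial mass. The supplies sum to zero.

**Lemma 6 (Layout).** Let $\mathcal Q\subset\mathbb R^d$, $d\ge3$, be a closed cube of diameter at most 1. There are a subdivision of $H$ and a constant $c>0$ such that, for every $J$, the corresponding subdivision of $H_J$ has a straight-line drawing in $\mathcal Q$ with these properties:

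1. Every edge $uv$ at level $j$ has length in $[c\lambda^{-j},\lambda^{-j}]$.
2. Every other vertex is at distance at least $|u-v|/2+c\lambda^{-j}$ from the midpoint of that edge.
3. All edges incident to the output ports of the root have the same length.

*Proof.* Divide $\mathcal Q$ into $\lambda^d$ equal cells, indexed from 1 in each coordinate. Choose $S$ cells $\mathcal Q_i$ whose indices are all even. They are disjoint and lie in the interior of $\mathcal Q$. Place the output ports at four points inside one face of $\mathcal Q$. Place the input ports at their images under the homotheties $\mathcal Q\to\mathcal Q_i$.

The region $\operatorname{int}\mathcal Q\setminus\bigcup_i\mathcal Q_i$ is open and connected. Since $d\ge3$, we can draw $H$ in it, apart from the ports, by polygonal arcs which meet only at common endpoints. Declare the bends to be vertices. Iterating the homotheties gives a drawing of $H_J$.

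Rescale any one copy to its original size. All copies other than itself, its parent and its children lie at a distance from it bounded below by a positive constant. Indeed, they lie in its grandchildren's cubes, in its siblings' cubes, or outside the interior of its parent's cube. A copy together with its parent and children has only finitely many possible rescaled configurations.

In the drawing of $H$, set $r_v=r/\lambda$ at input ports and $r_v=r$ at all other vertices. Cut each segment at distance $r_v$ from each endpoint $v$. After gluing, the two radii at a shared port agree. For small $r$, each segment retains a middle part, and the open ball of the cutting radius about any original vertex contains no other vertex or point of a middle part. The closed ball having an end piece as a diameter lies in this open ball, except for the far endpoint of the piece.

Each middle part is at positive distance from all other segments. Subdivide the middle parts finely enough. Then the closed ball having any piece as a diameter contains no vertex except the two endpoints. The finiteness and the uniform separation above give the margin in property 2. Properties 1 and 3 follow from the construction. ∎

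Fix this drawing in a cube centered at the origin. Its diameter will be at most $1/4$ and sufficiently small in terms of $\phi$ and $\tau$. From now on, *arcs* are the oriented edges of the subdivision, and subdivision vertices have supply zero.

Let $B$ be an integer bounding all initial masses of $\mathcal C$. Give an arc at level $j$ the capacity $B_e=BR^{J-1-j}$. There are $\Theta(S^j)$ arcs at this level and $R\le S/2$, so

$$
n_0:=\sum_eB_e\asymp S^J.
$$

### C.2. From flows to point clouds

Fix the word $w$ and a target index $b\in\{0,1\}$. Give circuit edges and their mirrors the weights of Lemma 1. Give the rung at $o_b$ weight 2, and all other rungs weight 0. Assign the weight of each edge to the first arc of its subdivision, and weight 0 to its other arcs. Set

$$
\delta=c^2\lambda^{-2J}/16,\qquad \theta_e=\delta\omega_e/W\in[0,\delta].
$$

Take an optimal solution for $V(o_b)$. Use it on the circuit and on its mirror, and send the unused mass of each node through a rung. This gives a flow $0\le x_e\le B_e$ with supplies $s_v$, and

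$$
\sum_e\theta_ex_e=2\delta V(o_b)/W. \tag{4}
$$

Give each mirror node the price of its original. Put $f_v=-\delta p_v/W$ at sources and $f_v=\delta p_v/W$ at sinks. A subdivision vertex takes the value at the sink end of its edge. By Lemma 1, $|f_v|\le\delta$, and for every arc $e=(u,v)$,

$$
f_u-f_v\le-\theta_e,\quad\text{with equality if }x_e>0. \tag{5}
$$

**Source points.** At every vertex $v$, place

$$
N_v=s_v+\sum_{e\text{ entering }v}B_e
$$

source points. These numbers are nonnegative, since each sink has an incoming rung of sufficient capacity. They sum to $n_0$.

Only the inputs at the deepest level and their mirrors depend on $w$. Each bit decides the position of one point within its input pair, and of one point within the mirror pair. We can therefore index the source points so that **each point depends on at most one bit of $w$**. None depends on $b$.

**Target locations.** For an arc $e=(u,v)$, put

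$$
y_e=\frac{u+v}2+\frac{\theta_e(u-v)}{2|u-v|^2},\qquad g_e=|v-y_e|^2.
$$

At level $j$, the displacement from the midpoint is at most $c\lambda^{-j}/4$. Direct calculation and Lemma 6 give

$$
|u-y_e|^2=g_e-\theta_e,\qquad \Big|g_e-\frac{|u-v|^2}4\Big|\le\delta,\qquad |v'-y_e|^2\ge g_e+4\delta \tag{6}
$$

for every vertex $v'\ne u,v$.

Send mass $x_e$ from $u$ to $y_e$, and mass $B_e-x_e$ from $v$ to $y_e$. This plan has marginals $(N_v)$ and $(B_e)$. By (4), its cost is

$$
\sum_eB_eg_e-2\delta V(o_b)/W. \tag{7}
$$

The first sum does not depend on $b$. Indeed, changing $b$ exchanges the weights of two arcs with equal capacities and, by Lemma 6, equal lengths.

Put $G_e=g_e-f_v$, where $v$ is the head of $e$. By (5) and (6), for all vertices $v'$ and arcs $e$,

$$
f_{v'}+G_e\le|v'-y_e|^2,\quad\text{with equality on the support of the plan.} \tag{8}
$$

### C.3. Proof of Theorem 1

**Target multiplicities.** If $\phi$ is sharp, place $M_e=B_e$ target points at $y_e$.

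If $\phi$ is smooth, let $t_e$ solve $\phi'(t_e)=-|u-v|^2/(4\tau)$. For a sufficiently small cube, $t_e$ lies in $[1/2,1]$ and is as close to 1 as we wish. Place $M_e=\lfloor B_e/t_e\rfloor$ points at $y_e$. At level $j$, the ratio $\rho_e=B_e/M_e$ lies in $[t_e,1]$ and satisfies

$$
0\le\rho_e-t_e\le\min(1/B_e,\ C\lambda^{-2j}). \tag{9}
$$

In both cases, $M_e$ does not depend on $b$ or $w$, and $B_e\le M_e\le2B_e$.

**Padding.** Given $n$, choose the largest $J$ with $n_0\le n/C_1$, where $C_1$ is a large constant. Then $n\asymp S^J$. At a fixed unit vector, add $N_*=n-n_0$ source points and $M_*=n-\sum_eM_e$ target points.

This defines $Y_b$. It also defines $X_z$, by taking $w$ to be an encoding of $z$. Since $L^J\gtrsim n^{1-\kappa}$, the first assertion of the theorem holds for large $n$.

In the sharp case, transport mass $\pi_*=N_*=M_*$ between the added points and set $f_*=G_*=0$. In the smooth case, the intermediate value theorem gives $\pi_*\in[M_*,N_*]$ such that

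$$
\phi'(\pi_*/N_*)+\phi'(\pi_*/M_*)=0.
$$

Transport this mass, and set $f_*=-\tau\phi'(\pi_*/N_*)=-G_*$. For large $C_1$ we have $|f_*|\le1/8$. The added points are at distance at least $7/8$ from the cube, so (8) continues to hold.

**The duality gap.** Spread the plan evenly over repeated points and divide it by $n$. Let $\mathcal F_b$ be its unregularized UOT objective. Its marginal penalties do not depend on $b$, so (7) gives

$$
n\mathcal F_b=\Lambda-2\delta V(o_b)/W, \tag{10}
$$

where $\Lambda$ does not depend on $b$.

Write $\phi^*(q)=\sup_{t\ge0}(tq-\phi(t))$ and $\Gamma(t,q)=\phi(t)+\phi^*(q)-tq$. By (8), every plan has objective at least

$$
-\frac\tau n\Big(\sum_vN_v\phi^*(-f_v/\tau)+\sum_eM_e\phi^*(-G_e/\tau)\Big),
$$

where the sums include the padding. Subtract this from $\mathcal F_b$ and use the equality in (8). The padding contributes zero, and we obtain

$$
0\le n\big(\mathcal F_b-\mathrm{OT}^{\tau,0}_\phi(X_z,Y_b)\big)
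\le\tau\sum_vN_v\Gamma(1,-f_v/\tau)+\tau\sum_eM_e\Gamma(B_e/M_e,-G_e/\tau). \tag{11}
$$

If $\phi$ is sharp, then $\Gamma(1,q)=0$ for small $|q|$. The right side of (11) vanishes for a small cube.

If $\phi$ is smooth, local strong convexity gives $\Gamma(t,q)\le C(q-\phi'(t))^2$ near $(1,0)$. By (6) and (9), the right side of (11) is at most

$$
Cn\delta^2+C\sum_{j<J}S^jR^{J-j}\min\big(R^{-(J-j)},\lambda^{-2j}\big)^2.
$$

Use $\min(s,t)^2\le s^{0.9}t^{1.1}$ and put $i=J-j$. By (2), the sum is at most

$$
S^J\lambda^{-2.2J}\sum_{i\ge1}\Big(\frac{R^{0.1}\lambda^{2.2}}S\Big)^i=O(n\delta^{1.1}).
$$

**The margin.** Combining (3), (10) and (11), every realization of $X_z$ satisfies

$$
\mathrm{OT}^{\tau,0}_\phi(X_z,Y_{1-z})-\mathrm{OT}^{\tau,0}_\phi(X_z,Y_z)\ge\frac{2\delta R^J}{Wn}-C\delta^{1.1}.
$$

The first term is at least a positive constant times $\delta n^{-2\kappa}$. By (2), the second is $O(\delta n^{-0.2/d})$, which is negligible because $\kappa<1/(10d)$. Using (2) again, the difference is at least a positive constant times $n^{-2/d-3\kappa}$.

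Finally, our plan $\Pi$ has mass at most 1 and entries at most $1/n$. Its KL divergence from the uniform product measure is therefore at most $1+\log n$. Entropic regularization preserves the lower bound on the optimal value, and increases the upper bound $\mathcal F_b$ by at most $\varepsilon(1+\log n)$. Since $3\kappa<\eta$, the second assertion follows for large $n$. ∎

### C.4. Proof of Corollary 1

Put $\Delta(X)=\mathcal L(X,Y_1)-\mathcal L(X,Y_0)$. By Definition 1 and Theorem 1,

$$
\mathbb E\Delta(X_0)=\mathbb E\Delta(X_1).
$$

The corresponding difference of transport costs is at least $2n^{-2/d-\eta}$ on $X_0$, and at most $-2n^{-2/d-\eta}$ on $X_1$. Hence one of the four pairs $(X_z,Y_b)$ has expected absolute error at least $n^{-2/d-\eta}$.

The equality of means also prevents $\Delta$ from being positive on every realization of $X_0$ and negative on every realization of $X_1$. This proves the second claim. ∎

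### C.5. Proof of Theorem 2

**Lower bound.** Take $n=\lceil m^{1/(1-\eta)}\rceil$. Evaluated at the empirical measures of $X$ and $Y$, the function $E_h$ has order $m$. By convexity of $\phi$, merging repeated points does not change the transport cost. Corollary 1 gives $\mathfrak b_m\ge n^{-2/d-\eta}$ for large $m$. Since $\eta$ is arbitrary, $\mathfrak b_m\ge m^{-2/d-o(1)}$.

**Upper bound.** This part follows the standard argument of Chizat et al. (2020, proof of Theorem 2). We use the following estimate from that proof. Let $\hat\alpha_m$ be the empirical measure of $m$ samples from a law $\alpha$ on the unit ball. With the supremum taken over convex 1-Lipschitz functions on the ball, and for $m\ge2$,

$$
\mathbb E\sup_\psi\Big|\int\psi\,d(\hat\alpha_m-\alpha)\Big|\le
\begin{cases}C_d\,m^{-2/d},&d\ge5,\\ C\,m^{-1/2}\log m,&d=4.\end{cases} \tag{12}
$$

For balanced OT, their theorem gives the required bound. For the KL penalty, duality (Liero et al., 2018) gives

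$$
\mathrm{OT}^{\tau,0}_\phi(\alpha,\beta)=\sup_{f(x)+g(y)\le|x-y|^2}\ \tau\int(1-e^{-f/\tau})\,d\alpha+\tau\int(1-e^{-g/\tau})\,d\beta.
$$

We may restrict to mutually conjugate potentials on the unit ball, which have oscillation at most 4. Optimizing the shift $(f+s,g-s)$ makes the two exponential integrals equal, so the ranges of $f$ and $g$ overlap. Since $f(x)+g(y)\in[0,4]$ at a contact pair, we obtain $|f|,|g|\le10$.

Now

$$
e^{-f(x)/\tau}=\sup_y e^{(g(y)-|x-y|^2)/\tau}
$$

is a supremum of functions whose first two derivatives are bounded in terms of $\tau$. It becomes convex and uniformly Lipschitz after adding $C_\tau|x|^2$. The same holds for $e^{-g/\tau}$.

The difference between the empirical and population UOT costs is thus bounded by a constant times the suprema in (12) for $\alpha$ and $\beta$. Taking expectations bounds the bias of $h=\mathrm{OT}^{\tau,0}_\phi$ by a constant times the right side of (12). ∎
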